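\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\col}{col}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Second-Order Bound on Epidemic Decay Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the decay rate of the stochastic
susceptible-infected-susceptible (SIS) process with heterogeneous positive rates
on a finite directed network. Ogura and Preciado bounded this rate from below by
a second-order moment closure. They also proved that, on a strongly connected
network with at least one edge, their bound is strictly better than the
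first-order mean-field bound. We give a short proof of the whole theorem. The
strict improvement follows from one explicit positive vector and two one-line
inequalities, with no matrix splitting, no case distinction, and no proof that a
second-order matrix is irreducible. The same two inequalities give an explicit
estimate of the improvement. They also show that, even without strong
connectivity, the improvement is strict unless the first-order bound is already
exact.
\end{abstract}

\end{frontmatter}

\section{Introduction}

How quickly an infection disappears from a contact network is a basic question
in the analysis and control of epidemics~\cite{Nowzari2016}. For the
susceptible-infected-susceptible (SIS) model on $n$ nodes, this speed is
measured by the \emph{decay rate}~$\rho$, which is determined by a Markov chain
with $2^n$ states~\cite{VanMieghem2009}. One therefore works with lower bounds.
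The classical first-order bound~$\rho_1$ comes from an $n\times n$
matrix~\cite{Ganesh2005,Preciado2014}. Pairs of nodes were used to refine the
first-order analysis, as an approximation in~\cite{Cator2012} and in discrete
time in~\cite{Ruhi2016}. For the heterogeneous continuous-time model, Ogura and
Preciado~\cite{Ogura2018} obtained a bound~$\rho_2$ from an $n^2\times n^2$
matrix and proved that $\rho\geq\rho_2>\rho_1$ on strongly connected networks
(with at least one edge).

Most of their proof concerns the strict inequality. It separates two cases
according to the size of~$\rho_2$, splits the matrix, and eliminates one block.
The resulting auxiliary matrix, which depends on~$\rho_2$, is tested on copies of
the first-order Perron vector. Strictness then requires the auxiliary matrix to
be irreducible, and an appendix derives this from paths in a graph on $n(n-1)$
vertices.

The purpose of this paper is to replace these steps by a direct verification. We
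damp the copies of the Perron vector by explicit factors, chosen so that
\emph{every} row of the original $n^2\times n^2$ matrix gives a strict
inequality. Gershgorin's theorem then yields $\rho_2>\rho_1$. As by-products, we
obtain an estimate of $\rho_2-\rho_1$ and the exact condition for strictness on
networks that are not strongly connected.

The closest argument that we know is due to Masuda, Preciado, and
Ogura~\cite[Theorem~4]{Masuda2020}, who treat a different second-order matrix,
indexed by nodes and edges. They avoid the block elimination by testing that
matrix directly on undamped copies of the Perron vector. Their inequality is
strict in only some rows, so they still need a path construction for
irreducibility, followed by the strict comparison theorem of Perron--Frobenius
theory. The damping removes both steps, and it is the new ingredient here. The
idea of copying the Perron vector is taken from~\cite{Ogura2018,Masuda2020}. The
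moment inequality behind $\rho\geq\rho_2$ is that of~\cite{Ogura2018}. We read it
off from the transition rates, following the interpretation given
in~\cite{Masuda2020}, so that no stochastic calculus is needed.

Section~\ref{sec:problem} recalls the model. Section~\ref{sec:main} states and
proves the theorem. Section~\ref{sec:gap}, which that proof does not use,
quantifies the improvement.

\subsection{Mathematical preliminaries}

Inequalities between vectors or matrices are entrywise. In particular, $z<z'$
means strict inequality in every entry. The all-ones vector is~$\mathbf 1$. We
write $\bigoplus$ for a block-diagonal arrangement, $\col$ for vertical stacking,
and $A_{j,\backslash\{i\}}$ for row~$j$ of~$A$ without its $i$th entry. A real
square matrix~$M$ is \emph{Metzler} if it has no negative off-diagonal entry, and
$\lambda_{\max}(M)$ stands for the largest real part of its eigenvalues. We need
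two textbook facts (for the first, see also~\cite[Proposition~1]{Rantzer2012}).

\begin{lemma}\label{lem:Metzler}
Let $M$ be a Metzler matrix and let $\mu\in\mathbb R$.
\begin{enumerate}
\item\label{item:test} We have $\lambda_{\max}(M)<\mu$ if and only if $Mw<\mu w$
for some $w>0$.
\item\label{item:PF} If $M$ is irreducible, then $Mu=\lambda_{\max}(M)u$ for some
$u>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, shift $M$ so that $\mu=0$. If $w>0$ and $Mw<0$, then
$M$ is similar to the Metzler matrix $[m_{ij}w_j/w_i]_{i,j}$. This matrix has
negative row sums, so its Gershgorin discs lie in the open left half-plane.
Conversely, if $\lambda_{\max}(M)<0$, then $w=\int_0^\infty e^{Mt}\mathbf 1\,dt$
satisfies $Mw=-\mathbf 1$. It is positive because $e^{Mt}\geq e^{-ht}I$ for
any~$h$ with $M+hI\geq0$. The second statement is the Perron--Frobenius
theorem~\cite[Theorem~8.4.4]{Horn1990} for $M+hI$ with $h$ large.
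\end{proof}

\section{Problem Statement}\label{sec:problem}

Let $\mathcal G$ be a directed graph on the nodes $1,\dotsc,n$, with self-loops
allowed. Its adjacency matrix $A=[a_{ij}]$ has $a_{ij}=1$ if there is an edge
from $j$ to~$i$, and $a_{ij}=0$ otherwise. Node~$i$ has a recovery rate
$\delta_i>0$ and an infection rate $\beta_i>0$. The SIS model is the
continuous-time Markov chain $x(t)\in\{0,1\}^n$ in which one coordinate changes
at a time, according to
\[
x_i\colon 1\to0\ \text{ at rate }\delta_i,
\qquad
x_i\colon 0\to1\ \text{ at rate }\beta_i\sum_k a_{ik}x_k .
\]
Thus $p_i(t)=E[x_i(t)]$ is the probability that node~$i$ is infected at time~$t$.

\begin{definition}
The \emph{decay rate}~$\rho$ is the supremum of the real numbers~$\epsilon$ for
which some $C>0$ satisfies $p_i(t)\leq Ce^{-\epsilon t}$ for all~$i$, all
$t\geq0$, and all initial states.
\end{definition}

Restricting to $\epsilon>0$, as in~\cite{Ogura2018}, gives the same number,
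because the chain is finite and can reach the absorbing state~$0$ from every
state. With $B=\bigoplus_i\beta_i$ and $D=\bigoplus_i\delta_i$, the first-order
bound is
\[
\rho_1=-\lambda_{\max}(BA-D).
\]
It can be far from~$\rho$ even on a very small network.

\begin{example}
Join two nodes in both directions and set all rates to~$1$, so that $\rho_1=0$.
The number of infected nodes is a Markov chain whose generator, restricted to the
states $1$ and~$2$, is
$\left[\begin{smallmatrix}-2&1\\2&-2\end{smallmatrix}\right]$. Hence
$\rho=2-\sqrt2$.
\end{example}

\begin{remark}
The only strongly connected graph without an edge is a single isolated node.
There $\rho=\rho_1=\delta_1$, and no bound can improve on~$\rho_1$. This case is
tacitly excluded in~\cite{Ogura2018}, and we exclude it explicitly.
\end{remark}

\section{Main Result}\label{sec:main}

We now state the theorem to be proved.

\begin{theorem}[Ogura and Preciado~\cite{Ogura2018}]\label{thm:main}
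Let $\mathcal G$ be strongly connected with at least one edge. Let $V_i$ be the
$n\times n$ identity matrix without its $i$th row, and put
$\Gamma_i=\bigoplus_{j\neq i}(\delta_i+\delta_j+a_{ij}\beta_i)$. Consider the
$n^2\times n^2$ Metzler matrix
\[
\mathcal A=
\begin{bmatrix}
-D & \bigoplus_{i}\beta_iA_{i,\backslash\{i\}}\\[1mm]
\col_{i}(\delta_iV_i) &
\ \bigoplus_{i}\bigl(-\Gamma_i+\col_{j\neq i}\beta_jA_{j,\backslash\{i\}}\bigr)
\end{bmatrix}.
\]
Then $\rho_2=-\lambda_{\max}(\mathcal A)$ satisfies
\[
\rho\geq\rho_2>\rho_1 .
\]
\end{theorem}

We work with the rows of~$\mathcal A$. List the entries of $z\in\mathbb R^{n^2}$
as $z_1,\dotsc,z_n$, followed by the entries $z_{ij}$, $i\neq j$, in
lexicographic order. The definition of~$\mathcal A$ then reads
\begin{align}
(\mathcal Az)_i&=-\delta_iz_i+\beta_i\sum_{k\neq i}a_{ik}z_{ik},
\label{eq:node}\\
(\mathcal Az)_{ij}&=\delta_iz_j-(\delta_i+\delta_j+a_{ij}\beta_i)z_{ij}
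+\beta_j\sum_{k\neq i}a_{jk}z_{ik}.
\label{eq:pair}
\end{align}
The two inequalities of the theorem use the two directions of
Lemma~\ref{lem:Metzler}.\ref{item:test}.

\subsection{Proof of $\rho\geq\rho_2$}\label{subsec:1}

Define $r(t)\in[0,1]^{n^2}$ by $r_i=E[x_i]$ and $r_{ij}=E[(1-x_i)x_j]$. Each entry
is the probability of a set of states. By Kolmogorov's forward equation, its
derivative is the probability flow into that set minus the flow out of it. This
gives $\dot r_i=(\mathcal Ar)_i$ and
\begin{align*}
\dot r_{ij}
&=\delta_i(r_j-r_{ij})+\beta_j\sum_{k\neq i}a_{jk}E[(1-x_i)(1-x_j)x_k]\\
&\quad-\delta_jr_{ij}-\beta_i\sum_ka_{ik}E[(1-x_i)x_jx_k].
\end{align*}
Drop the factor $1-x_j$ in the first sum and keep only the term $k=j$ in the
second. The right-hand side can only increase, and it becomes
$(\mathcal Ar)_{ij}$. Hence $\dot r\leq\mathcal Ar$.

Let $\epsilon<\rho_2$. Lemma~\ref{lem:Metzler}.\ref{item:test}, applied to
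$\mathcal A^\top$, gives $y>0$ with $y^\top\mathcal A<-\epsilon y^\top$. Then
$y^\top\dot r\leq-\epsilon y^\top r$, so
$y_ip_i(t)\leq y^\top r(t)\leq e^{-\epsilon t}y^\top\mathbf 1$ for every initial
state. Therefore $\rho\geq\rho_2$.

\subsection{Proof of $\rho_2>\rho_1$}\label{subsec:2}

Put $c_i=\delta_i-\rho_1$. Since $\mathcal G$ is strongly connected,
Lemma~\ref{lem:Metzler}.\ref{item:PF} applies to $BA-D$ and gives $u>0$ with
\begin{equation}\label{eq:Perron}
\beta_i\sum_ka_{ik}u_k=c_iu_i\qquad(1\leq i\leq n).
\end{equation}
Every node has an incoming edge, so $c_i>0$. Define
\[
\kappa_{ij}=\frac{\delta_i+c_j}{\delta_i+c_j+a_{ij}\beta_i}\leq1,
\qquad
\kappa=\max_{(i,j):\,a_{ij}=1}\kappa_{ij}<1 .
\]
Choose $s$ with $\kappa<s<1$, and let $w$ be the positive vector with entries
\[
w_i=s\,u_i,\qquad w_{ij}=\kappa_{ij}u_j .
\]
Substitute $w$ into \eqref{eq:node} and \eqref{eq:pair}, using
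$a_{ik}w_{ik}\leq\kappa a_{ik}u_k$ in the former and $w_{ik}\leq u_k$ in the sum
of the latter. By~\eqref{eq:Perron},
\begin{align}
(\mathcal Aw+\rho_1w)_i
&\leq-sc_iu_i+\kappa c_iu_i=-(s-\kappa)c_iu_i<0,
\label{eq:test1}\\
(\mathcal Aw+\rho_1w)_{ij}
&\leq s\delta_iu_j-(\delta_i+c_j)u_j+c_ju_j=-(1-s)\delta_iu_j<0.
\label{eq:test2}
\end{align}
Thus $\mathcal Aw<-\rho_1w$, and Lemma~\ref{lem:Metzler}.\ref{item:test} gives
$\rho_2>\rho_1$. Theorem~\ref{thm:main} is proved.\qed

\begin{remark}
To see why the damping helps, suppose that there are no self-loops. The undamped
vector, with entries $u_i$ and $u_j$ in place of $w_i$ and~$w_{ij}$, gives
equality in every node row and in the row of every nonadjacent pair. It has slack
only on adjacent pairs. The factors $\kappa_{ij}$ use that slack to lower the
entries on edges, which creates slack in every node row. The factor~$s$ uses part
of the new slack to lower the node entries, which creates slack in every pair
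row.
\end{remark}

\section{Size of the Improvement}\label{sec:gap}

The margins in \eqref{eq:test1} and \eqref{eq:test2} are explicit, so they also
estimate $\rho_2-\rho_1$. Write $\delta_{\min}=\min_i\delta_i$.

\begin{corollary}\label{cor:gap}
Let $\mathcal G$ be any finite directed graph with at least one edge, and define
$\rho_2$ as in Theorem~\ref{thm:main}. Then
\[
\theta=\min_{(i,j):\,a_{ij}=1}\frac{\beta_i}{\delta_i+\delta_j+\beta_i-\rho_1}
\]
is positive, and
\[
\delta_{\min}\geq\rho\geq\rho_2\geq
\rho_1+\frac\theta2\min\{\delta_{\min},\,\delta_{\min}-\rho_1\}\geq\rho_1 .
\]
In particular, $\rho_2>\rho_1$ if and only if $\rho>\rho_1$.
\end{corollary}

\begin{proof}
An initially infected node has $p_i(t)\geq e^{-\delta_it}$, so
$\rho\leq\delta_{\min}$. Subsection~\ref{subsec:1} does not use connectivity, so
$\rho\geq\rho_2$.

Let $\sigma<\rho_1$, and now put $c_i=\delta_i-\sigma$.
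Lemma~\ref{lem:Metzler}.\ref{item:test} gives $u>0$ with
$\beta_i\sum_ka_{ik}u_k<c_iu_i$ for all~$i$, whence $c_i>0$. As $\sigma$ is
arbitrary, this shows $\rho_1\leq\delta_{\min}$ and $\theta>0$. The estimates
\eqref{eq:test1} and \eqref{eq:test2} use \eqref{eq:Perron} only as an upper bound
on its left-hand side, so they hold with $\sigma$ in place of~$\rho_1$. Take
$s=(1+\kappa)/2$. Since $w_i\leq u_i$ and $w_{ij}\leq u_j$, we get
\[
\mathcal Aw\leq-(\sigma+g)w,
\qquad
g=\frac{1-\kappa}2\min\{\delta_{\min},\,\delta_{\min}-\sigma\}.
\]
Lemma~\ref{lem:Metzler}.\ref{item:test}, applied with every $\mu>-(\sigma+g)$,
gives $\rho_2\geq\sigma+g$. As $\sigma\uparrow\rho_1$, we have
$1-\kappa\to\theta$, and the estimate follows.

Finally, $\rho>\rho_1$ forces $\delta_{\min}>\rho_1$ and hence $\rho_2>\rho_1$.
The converse follows from $\rho\geq\rho_2$.
\end{proof}

For homogeneous rates $\beta_i=\beta$ and $\delta_i=\delta$, and with
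$\lambda=\lambda_{\max}(A)$, the corollary gives
\[
\rho_2-\rho_1\geq
\frac{\beta\min\{\delta,\beta\lambda\}}{2(\delta+\beta+\beta\lambda)} .
\]

\section{Conclusion}

We have reproved the theorem of Ogura and Preciado from the forward equation and
two textbook facts on Metzler matrices. Damping the first-order Perron vector
makes every row inequality strict, so the irreducibility of a second-order matrix
never has to be examined. The same calculation bounds the improvement from below
and shows that it vanishes only when the first-order bound equals the decay rate.

\end{document}
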